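# Worst-case signal thresholds for selecting the model size in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the number of variables is fixed, the generalized information criterion (GIC) can recover the true model size whenever a signal-to-noise constant $\gamma$ is positive. We ask how large $\gamma$ must be when the number of variables $d$ grows and the design is arbitrary. We assume Gaussian errors with known variance and a true size at most $k$, where $k\to\infty$, $d/k\to\infty$ and $H=k\log(d/k)=o(n)$. In the worst case over designs, the threshold for $n\gamma/H$ is $4$ for the best selection rule and $6+4\sqrt2$ for GIC, however GIC is tuned. The constant $4$ comes from a new testing bound for two separated sets of Gaussian means.

**AMS 2000 subject classifications:** Primary 62J05; secondary 62C20.

**Keywords and phrases:** Model size, information criterion, multicollinearity, minimax testing.

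## 1. Introduction

Xu and McLeod [17] classify a selected model as overfitted or underfitted by its size alone, which remains meaningful when the variables are collinear. They introduce a constant $\gamma$, the least loss of fit per observation and per variable saved by moving to a smaller model. For candidate models of bounded size, they show that GIC with penalty $\alpha_n\to\infty$ finds the true size if $\lim\alpha_n/n<\gamma$, and underfits if $\lim\alpha_n/n>\gamma$.

Suppose now that there are many variables and that $\gamma$ is the only separation assumed. How large must it be for the size to be recoverable, and does GIC succeed whenever some rule does? We answer both questions, with exact constants, for Gaussian linear regression with a growing sparse model and a worst-case design.

High-dimensional consistency of GIC is studied in [11], and separation conditions for correlated designs in [7, 15, 19]. Those papers concern recovery of the true subset, which a bound on $\gamma$ need not identify. The closest work on the size is that of Carpentier and Verzelen [1, 2]. They find separation rates for testing sparsity under orthogonal and well-conditioned Gaussian designs. For orthogonal or independent covariates in the sparse regime, a squared signal of order $\log d$ distinguishes size $k$ from size $k-1$. We show that arbitrary designs require $4k\log(d/k)$.

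## 2. Generalized information criterion and model size

Let $y=\mu+z\in\mathbb R^n$, where $z\sim N(0,I_n)$ and $\mu$ lies in the column space of a known $n\times d$ matrix $X$. For $S\subset\{1,\ldots,d\}$, let $V_S$ be the span of the columns in $S$, and let $\mathrm{RSS}(S)=\mathrm{dist}^2(y,V_S)$. All subsets are candidates, and

$$\mathrm{GIC}(S)=\mathrm{RSS}(S)+\alpha|S|. \tag{2.1}$$

Write $\kappa(\alpha)$ for the size of a minimizer, with ties broken in any way. The true size is $\kappa_0=\min\{|S|:\mu\in V_S\}$. The fixed-design form of the constant of [17] is

$$\gamma=\min_{|S|<\kappa_0}\frac{\mathrm{dist}^2(\mu,V_S)}{n(\kappa_0-|S|)}, \tag{2.2}$$

with $\gamma=\infty$ if $\kappa_0=0$.

Only smaller models enter (2.2). Unlike [17], we do not also require the true subset to be separated from other subsets of the same size, since our target is $\kappa_0$. A *rule* is any estimator $\hat\kappa=\hat\kappa(X,y)$ of $\kappa_0$.

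## 3. Asymptotic properties

Let $k$ and $d$ depend on $n$, and put $L=\log(d/k)$ and $H=kL$. The asymptotic statements use two conditions.

**C1.** $k\to\infty$ and $d/k\to\infty$.

**C2.** $H/n\to0$.

For a constant $g>0$, let $\mathcal C(g)$ be the class of all pairs $(X,\mu)$ with $\kappa_0\le k$ and $n\gamma\ge gH$. A rule is *consistent on* $\mathcal C(g)$ if $\Pr\{\hat\kappa=\kappa_0\}\to1$ uniformly over this class.

**Theorem 3.1.** *Assume C1 and C2. In (1) and (2), let $\alpha_n/H\to a\in[0,\infty]$.*

*(1) If $2<a<g-\sqrt{8g}$, then GIC is consistent on $\mathcal C(g)$.*

*(2) If $a<2$ or $a>g-\sqrt{8g}$, then $\Pr\{\kappa(\alpha_n)=\kappa_0\}\to0$ along some sequence in $\mathcal C(g)$.*

*(3) If $g<6+4\sqrt2$, then $\Pr\{\kappa(\alpha)=\kappa_0\text{ for some }\alpha\ge0\}\to0$ along some sequence in $\mathcal C(g)$.*

*(4) If $g<6+4\sqrt2$, then no criterion $\mathrm{RSS}(S)+\mathrm{pen}_n(|S|)$, with $\mathrm{pen}_n$ not depending on $(X,y)$, is consistent on $\mathcal C(g)$.*

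**Theorem 3.2.** *Let $0<\eta<1$.*

*(1) For all $n$, $d$ and $X$, there is a rule such that $\Pr\{\hat\kappa\ne\kappa_0\}\le18\eta^{-2}d^{-\eta^2/3}$ whenever $\kappa_0=0$ or*

$$n\gamma\ge\frac{4\kappa_0}{(1-\eta)^5}\log\frac{ed}{\eta\kappa_0}.$$

*(2) For all $n$, $d$ and $X$, there is a rule such that $\Pr\{\hat\kappa\ne\kappa_0\}\le3ne^{-\eta^2n/6}$ whenever $\gamma\ge2(1-\eta)^{-5}$.*

*(3) Assume C1 and C2, and let $g<4$. There is a sequence of designs on which every rule has error probability at least $1/2-o(1)$ at some $\mu$ with $(X,\mu)\in\mathcal C(g)$.*

**Corollary 3.1.** *Assume C1 and C2.*

*(1) If $g<4$, no rule is consistent on $\mathcal C(g)$.*

*(2) If $4<g<6+4\sqrt2$, some rule is consistent on $\mathcal C(g)$, but GIC is not, even with $\alpha$ chosen from the data.*

*(3) If $g>6+4\sqrt2$, GIC with a suitable $\alpha_n$ is consistent on $\mathcal C(g)$.*

The theorems are proved in Section 4. The corollary follows from two observations. The inequality $g-\sqrt{8g}>2$ holds exactly when $g>6+4\sqrt2$. Also, $j\log\{ed/(\eta j)\}\le(1+o(1))H$ uniformly in $j\le k$ for fixed $\eta$.

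To first order, the range $1\ll\alpha<n\gamma$ of [17] thus becomes

$$2H<\alpha<n\gamma-\sqrt{8Hn\gamma}$$

in the worst case. GIC needs about $2.91$ times the optimal $\gamma$. By Theorem 3.1(4), a nonlinear size penalty such as that of the extended BIC [3] cannot close the gap. Theorem 3.2(2) shows that any fixed $\gamma>2$ permits consistent recovery of the size, however many variables there are.

The rules in Theorem 3.2 are built from the following result.

**Theorem 3.3.** *Let $\Theta_0,\Theta_1\subset\mathbb R^n$ be nonempty sets at distance at least $\rho$, and let $0<\eta<1$. For $i=0,1$, choose $h_i$ in either of two ways:*

- *$h_i=n/2$; or*
- *$h_i=\log N_i+k_i\log(1/\eta)$, if $\Theta_i$ is contained in a union of $N_i$ affine subspaces of dimension at most $k_i$.*

*Then there is a test $\psi(y)\in\{0,1\}$ with*

$$\sup_{\mu\in\Theta_0}\Pr\{\psi=1\}+\sup_{\mu\in\Theta_1}\Pr\{\psi=0\}\le3\exp\Big[-\frac\eta6\Big\{\frac{(1-\eta)^4\rho^2}{2}-h_0-h_1\Big\}\Big].$$

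A mean in $\Theta_i$ can be estimated to within about $\sqrt{2h_i}$. The triangle inequality suggests that $\rho$ should exceed the sum of these two radii. The theorem shows that it is enough for $\rho^2$ to exceed the sum of their squares.

### 3.1. An example with two finite sets

Let $\Theta_0$ and $\Theta_1$ have at most $N$ points each, with $N\to\infty$. Combining pairwise tests, as in [6], gives the risk bound $Ne^{-\rho^2/8}$, which requires $\rho^2>8\log N$. Maximum likelihood does need the constant $8$. If $\Theta_0=\{0\}$, $\Theta_1=\{\rho e_1,\ldots,\rho e_N\}$ and $\mu=0$, it errs as soon as $\max_{i\le N}z_i>\rho/2$.

Theorem 3.3 with $k_i=0$ requires only $\rho^2\ge(4+\varepsilon)\log N$, and the constant $4$ is optimal. To see this, split $2N$ orthogonal vectors of squared length $(2-\varepsilon)\log N$ into two sets of size $N$. Both uniform mixtures are then at total variation distance $o(1)$ from $N(0,I)$ [9].

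## 4. Proofs

We begin with five lemmas. We shall repeatedly use a consequence of Jensen's inequality. If probability measures satisfy $Q\le e^tP$ and $\xi$ is $Q$-integrable, then

$$E_Q\,\xi\le t+\log E_P\,e^\xi. \tag{4.1}$$

The first lemma combines exponential weighting [14], progressive averaging [18] and the stochastic calculus behind Duncan's formula [5].

**Lemma 4.1.** *Let $\Theta$, $h$ and $\eta$ be as in Theorem 3.3, and put $\tau=1-\eta$. Under $P$, let $\mu$ take finitely many values in $\Theta$, let $B$ be an independent Brownian motion in $\mathbb R^n$, and let $Y_u=u\mu+B_u$. There is a function $\hat\mu$ of $(Y_u)_{u\le\tau}$ such that, for every probability measure $Q\le e^tP$,*

$$E_Q|\hat\mu-\mu|^2\le2\tau^{-4}(h+t/\eta).$$

*Proof of Lemma 4.1.* If $h=n/2$, take $\hat\mu=Y_\tau/\tau$. Under $P$, the variable $\chi=\tau|\hat\mu-\mu|^2$ is $\chi^2_n$. Applying (4.1) to $\eta\chi/2$ gives

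$$E_Q\chi\le\{2t+n\log(1/\tau)\}/\eta\le2t/\eta+n/\tau,$$

which suffices.

Otherwise, enlarge the subspaces $V_1,\ldots,V_N$ to a common dimension $j$, with $\log N+j\log(1/\eta)\le h$. Let $\Pi_l$ project onto the direction space of $V_l$, and let $b_l$ be the vector from $\mu$ to the nearest point of $V_l$. Define

$$Z_u=\sum_l\int_{V_l}e^{\langle\theta-\mu,B_u\rangle-u|\theta-\mu|^2/2}\,d\theta=\Big(\frac{2\pi}u\Big)^{j/2}\sum_lA_l(u),$$

where

$$A_l(u)=\exp\big\{|\Pi_lB_u|^2/(2u)+\langle b_l,B_u\rangle-u|b_l|^2/2\big\}.$$

Let $\bar\theta_u$ be the mean of $\theta$ under the normalized integrand. The integrand is proportional in $\theta$ to $e^{\langle\theta,Y_u\rangle-u|\theta|^2/2}$, so $\bar\theta_u$ is a function of $Y_u$ alone. It is a convex combination of the projections of $Y_u/u$ onto the $V_l$. The variables

$$M=\int_{\eta\tau}^\tau\langle\bar\theta_u-\mu,dB_u\rangle,\qquad W=\int_{\eta\tau}^\tau|\bar\theta_u-\mu|^2\,du$$

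are therefore integrable under $P$, and hence under $Q$.

Itô's formula gives $dZ_u=Z_u\langle\bar\theta_u-\mu,dB_u\rangle$, so $\log Z_\tau-\log Z_{\eta\tau}=M-W/2$. Some $b_l$ is zero, so $Z_\tau\ge(2\pi/\tau)^{j/2}$. Hence

$$W/2\le M+\tfrac j2\log(1/\eta)+\log\sum_lA_l(\eta\tau). \tag{4.2}$$

We have $E_Pe^{\eta M-\eta^2W/2}\le1$. Since $\Pi_lb_l=0$, we also have

$$E_P\Big(\sum_lA_l\Big)^\tau\le\sum_lE_PA_l^\tau\le N\eta^{-j/2}.$$

By (4.1),

$$E_QM\le\frac t\eta+\frac\eta2E_QW,\qquad E_Q\log\sum_lA_l\le\frac{t+\log N+\frac j2\log(1/\eta)}\tau.$$

Substituting in (4.2) and using $\eta+\tau=1$ gives $E_QW\le2\tau^{-2}(h+t/\eta)$. Let $\hat\mu$ be the average of $\bar\theta_u$ over $[\eta\tau,\tau]$. This interval has length $\tau^2$, so $|\hat\mu-\mu|^2\le W/\tau^2$. □

The next lemma uses near collinearity to impose linear constraints on the regression coefficients. Split $\mathbb R^n=\mathbb R^{n'}\times\mathbb R^{n-n'}$, and take columns and means of the form

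$$x_j=(v_j,\delta u_j),\qquad\mu=(v/\delta,u),\qquad\delta>0. \tag{4.3}$$

Put $E_S=\mathrm{span}\{v_j:j\in S\}$, and call $S$ *feasible* if $v\in E_S$. Define

$$D_S(w)=\min\Big\{\Big|w-\sum_{j\in S}c_ju_j\Big|^2:\ \sum_{j\in S}c_jv_j=v\Big\},$$

with $D_S=\infty$ if $S$ is not feasible.

**Lemma 4.2.** *In (4.3), $\mu\in V_S$ if and only if $D_S(u)=0$. For fixed $z'$ and $w$, as $\delta\to0$,*

$$\mathrm{dist}^2\{(v/\delta+z',w),V_S\}\to D_S(w)+\mathrm{dist}^2(z',E_S).$$

*Proof of Lemma 4.2.* The points of $V_S$ are $(\delta^{-1}\sum c_jv_j,\sum c_ju_j)$. This gives the first claim, and the limit when $S$ is not feasible.

For feasible $S$ and $e\in E_S$, let $\varphi(e)$ be $D_S(w)$ with $v+e$ in place of $v$. This is a nonnegative quadratic polynomial in $e$. The squared distance equals $\min_{e\in E_S}\{|z'-e|^2+\varphi(\delta e)\}$. The minimizers stay bounded as $\delta\to0$, and the limit follows. □

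The third lemma is the standard soft covering argument [4, 16].

**Lemma 4.3.** *Let $\xi\sim\nu$, let $y$ have density $f_\xi$ given $\xi$, and put $f=\int f_\xi\,d\nu$. Let $\hat\nu$ be a random measure with mean $\nu$ such that $\mathrm{Var}\int\phi\,d\hat\nu\le N^{-1}\int\phi^2d\nu$ for all bounded $\phi$. Then, for every $\lambda$,*

$$E\Big\|\int f_\xi\,d\hat\nu-f\Big\|_1\le2\Pr\Big\{\log\frac{f_\xi(y)}{f(y)}>\lambda\Big\}+\Big(\frac{e^\lambda}N\Big)^{1/2}.$$

*Proof of Lemma 4.3.* Put $\phi_y(\xi)=f_\xi(y)1\{f_\xi(y)\le e^\lambda f(y)\}$. Then $\int\phi_y^2\,d\nu\le e^\lambda f(y)^2$, so

$$E\Big|\int\phi_y\,d(\hat\nu-\nu)\Big|\le(e^\lambda/N)^{1/2}f(y).$$

Integrate over $y$. The remainder $f_\xi(y)-\phi_y(\xi)$ is nonnegative, and its expected total mass under each of $\hat\nu$ and $\nu$ is the probability in the statement. □

The last two lemmas assume C1 and C2. Put $p=\lceil L\min(k,n/H)^{1/2}\rceil$, so that

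$$p/L\to\infty,\qquad p/H\to0,\qquad kp/n\to0. \tag{4.4}$$

If $n'\le3k$ and $n$ is large, then $\mathbb R^{n-n'}$ contains $k$ orthogonal copies of $\mathbb R^p$, which we call *blocks*. Our means will use one vector from each block, as in sparse superposition codes [10].

**Lemma 4.4.** *Let $m=2\lfloor d/(6k)\rfloor$. There are unit vectors $\omega_1,\ldots,\omega_m\in\mathbb R^p$ such that, for $\zeta\sim N(0,I_p)$, the variable $T=\max_i\langle\zeta,\omega_i\rangle$ is nonnegative and $E|T/\sqrt{2L}-1|\to0$.*

*Proof of Lemma 4.4.* Take the vectors $\pm\xi_i/|\xi_i|$, $i\le m/2$, with the $\xi_i$ independent and standard normal. Given $\zeta$, the $\langle\zeta,\xi_i\rangle$ are independent $N(0,|\zeta|^2)$. Since $\log m\sim L=o(p)$, both $|\zeta|$ and $\max_i|\xi_i|$ equal $(1+o_P(1))\sqrt p$. Hence $E(1-T/\sqrt{2L})_+\to0$, and this remains true for suitable fixed values of the $\xi_i$. Finally, $ET\le\sqrt{2\log m}\le\sqrt{2L}$ for any unit vectors. □

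The last lemma uses random subset sums as a hash function, an idea from [8]. Fix $0<\varepsilon<1/2$ and an integer $q$ with $q^\varepsilon>2$. Put

$$K=k-2,\qquad m'=\lfloor d/(2qk)\rfloor,\qquad R=\lceil q^{(1-\varepsilon)K}\rceil.$$

Consider vectors $u_{l,i}\in\mathbb R^p$ and integers $r_s(l)\in\{0,\ldots,R-1\}$, where $l\le q$, $i\le m'$ and $s\le K$. Let $f_l$ be the density of the uniform mixture of $N(u_{l,i},I_p)$ over $i$. For $\sigma\in\{1,\ldots,q\}^K$, let $f_\sigma=f_{\sigma_1}\otimes\cdots\otimes f_{\sigma_K}$. Define

$$C=\Big\{\sigma:\ R\text{ divides }\sum_sr_s(\sigma_s)\Big\}.$$

Let $C'$ be the set of $\sigma$ that differ from every member of $C$ in more than $(1-2\varepsilon)K$ coordinates.

**Lemma 4.5.** *For large $n$, the $u_{l,i}$ and $r_s(l)$ can be chosen so that:*

*(a) $|u_{l,i}-u_{l',i'}|^2\ge4(1-\varepsilon)^2L$ whenever $l\ne l'$;*

*(b) $C$ and $C'$ are nonempty, and the averages of $f_\sigma$ over $C$ and over $C'$ are at $L^1$ distance $o(1)$.*

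*Proof of Lemma 4.5.* Draw the $u_{l,i}$ independently from $N(0,\beta I_p)$, where $\beta=2(1-\varepsilon)L/p$. Each squared distance in (a) is distributed as $2\beta\chi_p^2$, and there are at most $e^{2L}$ pairs. So (a) fails with probability at most $e^{2L-\varepsilon^2p/4}\to0$.

Apply Lemma 4.3 to the empirical measure of $u_{l,1},\ldots,u_{l,m'}$, with $N=m'$ and $\lambda=(1-\varepsilon/2)L$. Here $f$ is the $N(0,(1+\beta)I_p)$ density. The log ratio has mean $\frac p2\log(1+\beta)\le(1-\varepsilon)L$ and variance $p\beta/(1+\beta)\le2L$. Chebyshev's inequality and $\log m'=L-O(1)$ give $E\|f_l-f\|_1\to0$. We can therefore fix the vectors so that (a) holds and

$$\sum_l\|f_l-\bar f\|_1\to0,\qquad\text{where }\bar f=q^{-1}\sum_lf_l.$$

Now draw the $r_s(l)$ independently and uniformly. For distinct $\sigma$ and $\sigma'$, each of the two sums contains a term absent from the other. The events $\{\sigma\in C\}$ are therefore pairwise independent, each with probability $1/R$. Thus Lemma 4.3 applies with $\nu$ uniform on $\{1,\ldots,q\}^K$ and

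$$\hat\nu=Rq^{-K}\sum_{\sigma\in C}\delta_\sigma,\qquad N=q^K/R\ge q^{\varepsilon K}/2.$$

Take $\lambda=\frac\varepsilon2K\log q$. The log ratio is a sum of $K$ terms $\log(f_{\sigma_s}/\bar f)$. Since $f_l\le q\bar f$, the positive part of each term has mean at most

$$q^{-1}\sum_l\int(f_l/\bar f)(f_l-\bar f)_+\le\sum_l\|f_l-\bar f\|_1=o(1).$$

Markov's inequality and Lemma 4.3 give $E\|\int f_\sigma\,d\hat\nu-\bar f^{\otimes K}\|_1\to0$.

The expected fraction of $\sigma$ outside $C'$ is at most

$$2^Kq^{(1-2\varepsilon)K}/R\le(2q^{-\varepsilon})^K\to0.$$

Fix the $r_s(l)$ so that this fraction and the preceding $L^1$ distance both tend to zero. Then the total mass of $\hat\nu$ tends to one, $C$ and $C'$ are nonempty, and both averages in (b) are within $o(1)$ of $\bar f^{\otimes K}$. □

### 4.1. Proof of Theorem 3.3

We use the minimax theorem of Kraft and Le Cam ([12]; [13, Chapter 16]). For two dominated families, the infimum over randomized tests of the sum of the two maximal error probabilities equals $\sup\int\min(\pi_0,\pi_1)$. The supremum is over finite mixtures $\pi_i$ of densities from family $i$.

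Fix finitely supported priors on $\Theta_0$ and $\Theta_1$, with mixture densities $\pi_0$ and $\pi_1$. Write $\int\min(\pi_0,\pi_1)=e^{-t}$ and $\tau=1-\eta$. It suffices to prove

$$\rho^2\le2\tau^{-4}(h_0+h_1+6t/\eta). \tag{4.5}$$

Indeed, (4.5) bounds $e^{-t}$ by the exponential in the theorem. Some randomized test then has total error at most $3/2$ times that exponential, and rounding the test at $1/2$ at most doubles its errors.

Let $P_i$ be the law of $(\mu,B)$ in Lemma 4.1 under prior $i$, so that $Y_1$ has density $\pi_i$. Define probability measures $Q_i\le e^tP_i$ by

$$\frac{dQ_i}{dP_i}=e^t\,\frac{\min(\pi_0,\pi_1)}{\pi_i}(Y_1).$$

Under both $Q_0$ and $Q_1$, the vector $Y_1$ has density $e^t\min(\pi_0,\pi_1)$, and $Y_u-uY_1$ is an independent Brownian bridge. So the whole path $(Y_u)_{u\le1}$ has the same law under both measures.

Let $\mathcal F$ be generated by $(Y_u)_{u\le\tau}$, and put

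$$m_i=E_{Q_i}(\mu\mid\mathcal F),\qquad e_i=E_{Q_i}(B_1-B_\tau\mid\mathcal F).$$

Both are functions of the path on $[0,\tau]$. Since $Y_1-Y_\tau=\eta\mu+B_1-B_\tau$, equality of the path laws gives

$$\eta m_0+e_0=\eta m_1+e_1.$$

Under $P_i$, the increment $B_1-B_\tau$ is $N(0,\eta I)$ and independent of $\mathcal F$. Hence

$$\xi=\eta^{-1}\{\langle e_i,B_1-B_\tau\rangle-|e_i|^2/2\}$$

satisfies $E_{P_i}e^\xi=1$. By (4.1), $E_{Q_i}|e_i|^2\le2\eta t$. Under the common path law, it follows that

$$E|m_0-m_1|^2\le8t/\eta. \tag{4.6}$$

Draw the path on $[0,\tau]$ from this common law. Given the path, draw $\mu_0$ and $\mu_1$ independently from the conditional laws of $\mu$ under $Q_0$ and $Q_1$. Then $\mu_i\in\Theta_i$, and conditional independence gives

$$\rho^2\le E|\mu_0-\mu_1|^2=E|\mu_0-m_0|^2+E|\mu_1-m_1|^2+E|m_0-m_1|^2.$$

A conditional mean minimizes mean squared error, so Lemma 4.1 gives $E|\mu_i-m_i|^2\le2\tau^{-4}(h_i+t/\eta)$. Together with (4.6), this proves (4.5). □

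### 4.2. Proof of Theorem 3.2

*Proof of Theorem 3.2 (1).* For $1\le j\le d$, put $H_j=j\log\{ed/(\eta j)\}$ and $\Gamma_j=4(1-\eta)^{-5}H_j$. By (2.2), the sets

$$\Theta_0=\{\mu:\kappa_0<j\},\qquad\Theta_1=\{\mu:\kappa_0=j,\ n\gamma\ge\Gamma_j\}$$

are at squared distance at least $\Gamma_j$. Each lies in a union of $\binom dj\le(ed/j)^j$ subspaces of dimension at most $j$, so we may take $h_0,h_1\le H_j$. Theorem 3.3 gives a test $\psi_j$ with total error at most $3e^{-\eta^2H_j/3}$. If $\Theta_1$ is empty, take $\psi_j=0$.

Let $\hat\kappa$ be the largest $j$ with $\psi_j=1$, or zero if there is none. The rule is correct unless some $\psi_j$ with $j\ge\kappa_0$ errs. Since $H_j\ge j+\log(d/j)\ge j/2+\log d$, its error probability is at most

$$3d^{-\eta^2/3}\sum_{j\ge1}e^{-\eta^2j/6}\le18\eta^{-2}d^{-\eta^2/3}.\qquad\square$$

*Proof of Theorem 3.2 (2).* Use the same construction with $\Gamma_j=2n(1-\eta)^{-5}$ and $h_0=h_1=n/2$. Each test has total error at most $3e^{-\eta^2n/6}$, and $\Theta_1$ is empty for $j>n$. □

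*Proof of Theorem 3.2 (3).* Choose $\varepsilon$ with $4(1-\varepsilon)^2(1-2\varepsilon)>g$, and apply Lemma 4.5. In (4.3), let $\mathbb R^{n'}$ have basis $e_0,\ldots,e_K,e_*$, and put $v=e_0+\cdots+e_K$. Form $K+1=k-1$ groups of columns.

- Group $s$, for $1\le s\le K$, has one column for each $(l,i)$. For this column, $v_j=e_s+r_s(l)e_*$, and $u_j$ is $u_{l,i}$ placed in block $s$.
- Group $0$ has one column for each $b=0,\ldots,K-1$. For this column, $v_j=e_0-bRe_*$ and $u_j=0$.

There are $Kqm'+K\le d$ columns, and we repeat a column to reach $d$. Consider the means in (4.3) whose part $u$ equals $u_{\sigma_s,i_s}$ in each block $s\le K$ and is zero elsewhere.

A feasible set meets every group. If its size is $k-1$, all its coefficients must equal one, and the $e_*$ coordinate forces its pattern $\sigma$ to lie in $C$. Conversely, every choice of $K$ columns with pattern in $C$ extends to a feasible set by adding one column of group $0$.

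If $\sigma\in C$, Lemma 4.2 therefore gives $\kappa_0=k-1$, and $\gamma\to\infty$ as $\delta\to0$.

If $\sigma\in C'$, the mean is spanned by its own $K$ columns and two distinct columns of group $0$. Every feasible set of size $k-1$ has

$$D_S(u)\ge(1-2\varepsilon)K\cdot4(1-\varepsilon)^2L>gH$$

for large $n$, and smaller sets are not feasible. So $\kappa_0=k$, and $n\gamma\ge gH$ for small $\delta$.

There are finitely many such means, so one choice of $\delta=\delta_n$ puts them all in $\mathcal C(g)$. Draw $\sigma$ uniformly from $C$, or uniformly from $C'$, and draw the $i_s$ independently and uniformly. By Lemma 4.5(b), the two resulting laws of $y$ are at total variation distance $o(1)$. The true size is $k-1$ under the first and $k$ under the second. Hence the two average error probabilities of any rule sum to at least $1-o(1)$. □

### 4.3. Proof of Theorem 3.1

*Proof of Theorem 3.1 (1).* Let $\Delta_S=\mathrm{dist}(\mu,V_S)$, and let $w_S$ be the length of the projection of $z$ onto $V_S+\mathbb R\mu$. Orthogonal decomposition and the triangle inequality give

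$$\mathrm{RSS}(S)-|z|^2\ge(\Delta_S-w_S)_+^2-w_S^2. \tag{4.7}$$

Any set $S_0$ of size $\kappa_0$ with $\mu\in V_{S_0}$ has $\mathrm{RSS}(S_0)\le|z|^2$.

Choose $\varepsilon>0$ with $2+\varepsilon<a<g-2\sqrt{(2+\varepsilon)g}$. For $j\ge k$, at most $e^{j(L+1)}$ subsets have $\max(|S|,k)=j$. For each of them, Gaussian concentration gives

$$\Pr\{w_S>\sqrt{j+1}+\sqrt{2j(L+2)}\}\le e^{-j(L+2)}.$$

So for large $n$, with probability at least $1-2e^{-k}$,

$$w_S^2\le(2+\varepsilon)L\max(|S|,k)\quad\text{for all }S.$$

Work on this event. If $|S|=\kappa_0+i$ with $i\ge1$, then $\max(|S|,k)\le(k+1)i$. Thus $w_S^2<\alpha_ni$ for large $n$, and (4.7) gives $\mathrm{GIC}(S)>\mathrm{GIC}(S_0)$.

If $|S|=\kappa_0-i$ with $i\ge1$, then $\Delta_S^2\ge giH$ and $w_S^2\le(2+\varepsilon)H<gH$. The right side of (4.7) increases in $\Delta_S$ and decreases in $w_S$. It is therefore at least

$$giH-2H\sqrt{(2+\varepsilon)gi}\ge iH\{g-2\sqrt{(2+\varepsilon)g}\}>\alpha_ni$$

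for large $n$. Again $\mathrm{GIC}(S)>\mathrm{GIC}(S_0)$. □

*Proof of Theorem 3.1 (2)–(4).* Fix $g'>\max(g,8)$. We build a design (4.3) with three families of columns, labelled $-$, $0$ and $+$. They consist of $k-1$, $k$ and $k+1$ groups respectively.

All columns in group $s$ of family $F$ share the first part $v_{F,s}$. Take $v$ and all the $v_{F,s}$ with $s\ge2$ to be linearly independent, and put $v_{F,1}=v-\sum_{s\ge2}v_{F,s}$. This uses $n'=3k-2$ coordinates.

In any representation of $v$, the groups of a family all receive the same total coefficient, and the three common values sum to one. So a feasible set meets every group of some family. In a family with a missed group, every group receives total coefficient zero.

The second parts use the vectors of Lemma 4.4. Put $\lambda_-^2=g'H/(k-1)$ and $\lambda_+^2=2L$. For $s\le k-1$, group $s$ of family $\pm$ has $m$ columns, with $u_j=\lambda_\pm\omega_i$ placed in block $s$. Every other group has one column, with $u_j=0$. There are $2(k-1)m+k+2\le d$ columns, and we repeat a column to reach $d$. Let $\mu=(v/\delta,0)$.

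No set of size below $k-1$ is feasible. A feasible set of size $k-1$ takes one column from each group of family $-$, with all coefficients one, and so has $D_S(0)=g'H$. Family $0$ spans $\mu$. By Lemma 4.2, $\kappa_0=k$ and $(X,\mu)\in\mathcal C(g)$ for small $\delta$.

Put $G_j=|z|^2-\min_{|S|=j}\mathrm{RSS}(S)$ and write $z=(z',z'')$. Since $|z'|^2=o_P(H)$, Lemma 4.2 lets us take $\delta=\delta_n$ so small that

$$G_j=|z''|^2-\min_{|S|=j}D_S(z'')+o_P(H),\qquad j=k-1,\,k,\,k+1.$$

Let $z_s$ be the noise in block $s$, and let $T_s=\max_i\langle z_s,\omega_i\rangle$. By Lemma 4.4, $\sum_{s<k}T_s=(1+o_P(1))k\sqrt{2L}$. Therefore

$$G_{k-1}=\sum_{s<k}(2\lambda_-T_s-\lambda_-^2)+o_P(H)=(\sqrt{8g'}-g')H+o_P(H),$$

$$G_{k+1}\ge\sum_{s<k}(2\lambda_+T_s-\lambda_+^2)+o_P(H)=2H+o_P(H).$$

A feasible set of size $k$ is either family $0$, for which $D_S(z'')=|z''|^2$, or a feasible set of size $k-1$ with one extra column. An extra column outside family $-$ must have coefficient zero. An extra column in group $s$ of family $-$ changes the fit in block $s$ only. The gain in that block is at most $|z_s|^2$, in place of $2\lambda_-T_s-\lambda_-^2\ge-\lambda_-^2$. By (4.4),

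$$\max_s|z_s|^2+\lambda_-^2=O_P(p+\log k)=o_P(H).$$

Since $g'>8$, it follows that $G_k\le\max(0,G_{k-1})+o_P(H)=o_P(H)$. We conclude that

$$G_{k+1}-G_k\ge2H+o_P(H),\qquad G_k-G_{k-1}\le(g'-\sqrt{8g'})H+o_P(H). \tag{4.8}$$

As in Lemma 4.2 of [17], GIC can select size $k$ only if

$$G_{k+1}-G_k\le\alpha\le G_k-G_{k-1}.$$

If $a<2$, the left inequality fails with probability tending to one. If $a\ge2$ and $a>g-\sqrt{8g}$, choose $g'$ so close to $\max(g,8)$ that $g'-\sqrt{8g'}<a$. Then the right inequality fails with probability tending to one. This proves (2).

If $g<6+4\sqrt2$, choose $g'<6+4\sqrt2$, so that $g'-\sqrt{8g'}<2$. By (4.8), the interval for $\alpha$ is empty with probability tending to one. This proves (3).

For (4), keep this $g'$. Consistency on the present design requires

$$\mathrm{pen}_n(k)-\mathrm{pen}_n(k-1)\le(g'-\sqrt{8g'}+o(1))H.$$

The same construction with $k-1$ in place of $k$ also lies in $\mathcal C(g)$ for large $n$. Consistency there requires the same increment to be at least $(2-o(1))H$. The two requirements are incompatible. □

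## 5. Conclusions

For Gaussian regression under C1 and C2, the constant $\gamma$ of [17] gives an exact worst-case threshold for recovering the model size, namely $n\gamma=4k\log(d/k)$. Penalizing the maximized likelihood by model size raises the constant to $6+4\sqrt2$. Below that value there are designs on which the true size is, with high probability, absent from the whole GIC path.

The extremal designs are nearly collinear, and a particular design may need far less signal. The optimal rule is obtained from a minimax theorem, and we give no efficient algorithm for it. We have not treated unknown variance or the boundary values of $g$. When $k\log(d/k)$ is of order $n$ or larger, Theorem 3.2(1) and (2) remain valid, but we do not know the exact threshold.
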